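# On the Hardness of Reaching Critical Points of the Implicit Self-paced Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-paced learning (SPL) alternates between weighting the samples and refitting the model. Ma, Liu and Meng showed that, for continuous weight functions and under mild further conditions, its cluster points are critical points of an implicit objective. We ask whether any algorithm can meet this guarantee in polynomial time. We study ridge regression with any fixed weight function that is continuous, piecewise analytic and polynomial-time computable, and satisfies a mild decay condition. If the implicit loss is convex in the residual, an $\varepsilon$-critical point can be found in time polynomial in the data length and $\log(1/\varepsilon)$. In every other case the problem is CLS-complete, even for bounded and well-conditioned data. For the exponential regularizer the hardness persists at constant accuracy. On polynomially bounded data, it is CLS-hard to get within distance $1$ of a critical point, or to estimate all sample weights at a critical point within any fixed error below $1/2$. Error $1/2$ is trivially attainable.

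## 1 Introduction

Self-paced learning trains a model while giving small weights to the samples that it currently fits badly [1]. Meng, Zhao and Jiang [2] explained its robustness by identifying its alternating optimization strategy (AOS) with a majorization minimization (MM) algorithm for an implicit robust objective. Ma, Liu and Meng [3] then showed that the cluster points of AOS are critical points of that objective, also when the subproblems are solved with summable errors.

This guarantee is asymptotic. It leaves open whether a critical point can be reached efficiently, perhaps with a better initialization, pace schedule or solver. The NP-hardness of global optimization does not settle the question, since any critical point is acceptable, even a saddle.

We answer the question for ridge regression, where an AOS step is just a linear system. Our lower bounds are hardness results for the class CLS, so they exclude polynomial-time algorithms unless every problem in CLS has one.

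First, we classify all *regular* weight functions. This class is defined in Section 3 and contains all the continuous examples in [2, 3]. With the accuracy written in binary, finding a critical point takes polynomial time if the implicit loss is convex in the residual, and is CLS-complete otherwise. In particular, the problem is hard for every regular weight function under which the influence of a remote outlier tends to zero.

Second, we consider the exponential regularizer, which is the example given in [3]. On polynomially bounded data, AOS makes the gradient polynomially small in polynomially many steps. We show that it is nevertheless CLS-hard to get within distance $1$ of the critical set. It is also CLS-hard to estimate the weights at a critical point with a uniform error that beats the constant guess $1/2$ by a fixed margin.

Section 2 gives the background and Section 3 states the results. The appendices contain the reductions.

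## 2 Related work

### 2.1 The SPL objective and the implicit objective

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the maximum norm or its operator norm. Let $X\in\mathbb R^{N\times D}$ have rows $x_i^T$, let $y\in\mathbb R^N$, and put $r_i(w)=y_i-x_i^Tw$. Self-paced ridge regression minimizes
$$\tfrac12\|w\|^2+\sum_{i=1}^N\big(v_i\,r_i(w)^2+f_\lambda(v_i)\big)$$
over $w\in\mathbb R^D$ and $v\in[0,1]^N$. The regularizer $f_\lambda$ and the pace $\lambda$ are fixed. The **weight function**
$$v^*(l)=\arg\min_{v\in[0,1]}\{vl+f_\lambda(v)\}$$
is non-increasing, with $v^*(0)=1$ and $v^*(\infty)=0$. As in [3], we assume that it is continuous. Set
$$F(l)=\int_0^l v^*,\qquad \rho(r)=F(r^2),\qquad \psi(r)=\rho'(r)=2r\,v^*(r^2).$$
We call $\rho$ the **implicit loss**. The **implicit objective** is
$$G(w)=\tfrac12\|w\|^2+\sum_{i=1}^N\rho(r_i(w)).$$
A point $w$ is **$\varepsilon$-critical** if $\|\nabla G(w)\|\le\varepsilon$.

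Let $V(w)=\operatorname{diag}(v^*(r_i(w)^2))$, $S(w)=I+2X^TV(w)X$ and $L=1+2\|X\|^2$. One AOS step is
$$T(w)=2S(w)^{-1}X^TV(w)y.$$
It minimizes the quadratic that has Hessian $S(w)\preceq LI$ and agrees with $G$ to first order at $w$. This quadratic majorizes $G$ because $F$ is concave. Hence
$$\nabla G(w)=S(w)(w-T(w)),\qquad G(T(w))\le G(w)-\frac{\|\nabla G(w)\|^2}{2L}.\tag{1}$$
We also have
$$\|T(w)\|\le\sqrt2\,\|y\|,\qquad \|w\|\le\|\nabla G(w)\|+\|y\|.\tag{2}$$
The first bound follows by comparing $T(w)$ with $0$ in the weighted least-squares problem. The second follows from $w^T\nabla G(w)\ge\|w\|^2-\|y\|^2/2$.

### 2.2 Convergence theory and the complexity of critical points

By (1), AOS started at $0$ meets an $\varepsilon$-critical point within $2L\|y\|^2/\varepsilon^2$ steps. Bounds polynomial in $1/\varepsilon$ are standard for such methods [6], as is convergence of the whole sequence under a Kurdyka–Łojasiewicz assumption [7]. Neither gives a polynomial bound on the time needed to approach the critical set. The correspondence between SPL regularizers and robust losses is developed further in [4, 5].

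The class CLS was introduced in [8] and equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [9]. It is hard under cryptographic assumptions [10]. Finding a KKT point on a box is CLS-complete for polynomials of degree five [11], and even of degree two [12]. See [13] for box-constrained cubic regularization models. The result of [12] is the closest to ours, and we use it in the following form.

**Fact 1** (Fearnley, Goldberg, Hollender and Savani [12]). *The following problem is CLS-complete. Given a rational quadratic polynomial $p$ and a rational $\tau>0$ in binary, find a **$\tau$-KKT point**, that is, a point $\xi\in[-1,1]^n$ such that for all $j$,*
$$\xi_j<1\Rightarrow\partial_jp(\xi)\ge-\tau,\qquad \xi_j>-1\Rightarrow\partial_jp(\xi)\le\tau.$$

Without constraints, finding stationary points is PLS-complete for bounded smooth functions described by Turing machines [14]. Even coarse approximation of critical points is hard for general cubic polynomials [15]. For robust regression, global minimization of the Tukey loss is NP-hard [16].

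These results do not cover the critical points of $G$. Here there are no constraints, the objective is coercive, and the loss is fixed and may be analytic, so a reduction can choose only the data. To our knowledge, no hardness result was known for this problem.

## 3 The main hardness results

A real quantity depending on the input is **computable** if it can be approximated within $2^{-k}$ in time polynomial in $k$ and the input length.

**Definition.** A continuous weight function $v^*$ is **regular** if:

1. there are computable numbers $0=l_0<\dots<l_J$ such that, on each of $[l_0,l_1],\dots,[l_J,\infty)$, it agrees with a function that is real-analytic on a neighborhood of that interval;
2. $l\,(v^*)'(l)\to0$ as $l\to\infty$;
3. $v^*(l)$ and $F(l)$ are computable from a rational input $l\ge0$.

For such a function, $v^*$ and $\psi$ are Lipschitz, and $\psi'(r)\to0$ as $|r|\to\infty$.

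Let $\mathrm{Crit}(v^*)$ be the following problem: given rational $X$, $y$ and $\varepsilon>0$ in binary, find a rational $\varepsilon$-critical point of $G$. Formally, the test uses a fixed polynomial-time approximation of $\|\nabla G\|$ with error at most $\varepsilon/2$. This changes tolerances by at most a factor of two, which we ignore.

**Theorem 1.** *Let $v^*$ be regular and suppose that $\rho$ is not convex. Then $\mathrm{Crit}(v^*)$ is CLS-hard. This holds even for instances with $N\le4D$, $\|X\|\le C$, $\|y\|_\infty\le C$, and $X^TX$ of condition number at most $2$. The constant $C$ depends only on $v^*$.*

*Proof.* The reduction is given in Appendix A. ∎

The reduction places the residuals near a point where $\psi$ has its most negative slope, and cancels that slope against the ridge term. Because the slope is globally minimal, what remains is monotone, and this excludes distant spurious critical points. For a smooth loss, the remaining nonlinearity is only a fourth power. The main step is to build an exponentially accurate box constraint from polynomially many fourth powers with positive coefficients.

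Standard upper bounds complete the classification.

**Theorem 2.** *Let $v^*$ be regular. If $\rho$ is convex, then $\mathrm{Crit}(v^*)$ can be solved in polynomial time. Otherwise it is CLS-complete.*

*Proof.* Suppose that $\rho$ is convex. Then $G$ is convex, and by (2) its minimizer has norm at most $\|y\|$. The ellipsoid method [18] finds in polynomial time a point $w$ with $G(w)-\min G\le\varepsilon^2/(2L)$. By (1), this point is $\varepsilon$-critical.

By Theorem 1, it remains to prove membership in PLS and PPAD. By (2), $T$ maps a cube of size $2^{\mathrm{poly}}$ into itself. On this cube, $T$ and $G$ are computable and have Lipschitz constants $2^{\mathrm{poly}}$. Take a grid of sufficiently small mesh $2^{-\mathrm{poly}}$.

For PLS, let the neighbor of a grid point $w$ be $T(w)$ rounded to the grid, and let the cost be a sufficiently accurate value of $G$. By (1), every grid point that is not $\varepsilon$-critical has a cheaper neighbor.

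For PPAD, interpolate the rounded values of $T$ linearly on the standard triangulation of the grid. This gives a self-map of the cube that is uniformly close to $T$, is exactly evaluable in polynomial time, and has Lipschitz constant $2^{\mathrm{poly}}$. Finding a point that such a map moves by at most $2^{-\mathrm{poly}}$ is in PPAD [17]. This suffices, since $\|\nabla G(w)\|\le L\|w-T(w)\|$. ∎

For rational parameters, the theorem gives the following table. In each hard case $\psi(r)\to0$ as $r\to\infty$, so $\rho$ is not convex.

| Weight function | $\mathrm{Crit}(v^*)$ |
|---|---|
| Huber $\min(1,\sqrt{\lambda/l})$; pseudo-Huber $(1+l/\lambda)^{-1/2}$ | polynomial time |
| exponential $e^{-l/\lambda}$; Cauchy $(1+l/\lambda)^{-1}$; Tukey $(1-l/\lambda)_+^2$ | CLS-complete |
| the linear, mixture, LOG and EXP weights of [2] | CLS-complete |

Theorem 1 uses an exponentially small $\varepsilon$, as it must in view of the iteration bound in Section 2.2. The conclusion of [3], however, concerns the distance to the critical set. In that sense even constant accuracy is hard. We prove this for $f_\lambda(v)=\lambda v(\log v-1)$ with $\lambda=1$.

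**Theorem 3.** *Let $v^*(l)=e^{-l}$, and fix $0<\alpha<1/2$. Given rational $X$ and $y$, each of the following tasks is CLS-hard:*

1. *find a point within Euclidean distance $1$ of some critical point of $G$;*
2. *find $\hat v\in[0,1]^N$ such that $\max_i|\hat v_i-v^*(r_i(w^*)^2)|\le\alpha$ for some critical point $w^*$ of $G$.*

*This holds even if $\|x_i\|\le C$ and $|y_i|\le CN^{1/4}$ for all $i$, where $C$ is an absolute constant.*

*Proof.* The reduction is given in Appendix B. ∎

The range of $\alpha$ is optimal, since $\hat v_i\equiv1/2$ achieves error $1/2$. On these instances AOS started at $0$ finds an $\varepsilon$-critical point in $O(N^{5/2}/\varepsilon^2)$ steps. A small gradient is therefore easy to obtain, while proximity to an actual critical point is hard.

## 4 Conclusion

Unless CLS is solvable in polynomial time, the convergence guarantee of SPL has a high-accuracy polynomial-time counterpart, for ridge regression with regular weights, exactly when the implicit loss is convex. For the exponential regularizer there is no such counterpart even at constant distance. These bounds apply to all algorithms, including AOS with any efficiently computable initialization or pace schedule leading to the given $\lambda$.

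We have not treated discontinuous or non-Lipschitz weights. We also leave open whether the first part of Theorem 3 extends to every regular weight function with a non-convex implicit loss.

## Appendix A Proof of Theorem 1

Constants may depend on $v^*$, and $C$ may change from line to line. Every tolerance and scale below is chosen between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

Fix an instance $(p,\tau)$ of Fact 1 and write $\nabla p(\xi)=Q\xi+p_0$. After scaling, we may assume $\|Q\|_\infty\le1$, $\|p_0\|_\infty\le1$ and $\tau\le1/2$. Since $\tau$ can be decreased beforehand, it suffices to recover an $O(\tau)$-KKT point.

The first lemma absorbs a small quadratic term into the data and makes the data rational.

**Lemma 1.** *Let*
$$H(\zeta)=\tfrac12\|\zeta\|^2+\sum_i\rho(\beta_i-a_i^T\zeta)+\tfrac12\zeta^TE\zeta+h^T\zeta$$
*have computable coefficients, with $E$ symmetric, $\|E\|\le1/4$ and $\|h\|\le1$. Put $A=I+E$ and*
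$$\zeta(w)=A^{-1/2}w-A^{-1}h,\qquad x_i^0=A^{-1/2}a_i,\qquad y_i^0=\beta_i+a_i^TA^{-1}h.$$
*These quantities are computable. Given a rational $\varepsilon\in(0,1]$, round $(x_i^0,y_i^0)$ to a sufficiently large polynomial number of bits. Then every $(\varepsilon/4)$-critical point $w$ of the resulting objective $G$ satisfies*
$$\|\nabla H(\zeta(w))\|\le\varepsilon,\qquad |r_i(w)-(\beta_i-a_i^T\zeta(w))|\le\varepsilon\quad\text{for all }i.$$

*Proof.* The powers of $A$ are computable by the binomial series. For the unrounded data, the residuals are exactly $\beta_i-a_i^T\zeta(w)$, and the objective is $G^0(w)=H(\zeta(w))+\mathrm{const}$. Hence $\|\nabla H(\zeta(w))\|\le2\|\nabla G^0(w)\|$.

By (2), the points under consideration satisfy $\|w\|\le2+\|y^0\|$. On this ball, the gradient and the residuals are locally Lipschitz in the data, with constant $2^{\mathrm{poly}}$. We round so that they change by at most $\varepsilon/4$. ∎

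Let $\bar\xi$ denote the projection of $\xi\in\mathbb R^n$ onto $[-1,1]^n$. Call $\xi$ **good** if $\|\xi\|_\infty\le1+\tau/2$ and $\bar\xi$ is a $\tau$-KKT point. Call an odd function $\omega$ a **wall** if
$$\omega(t)\ge-\tau/4\quad(t\ge-1),\qquad \omega(t)\ge3t\quad(t\ge1+\tau/2).$$

**Lemma 2.** *If $\omega$ is a wall and $|\partial_jp(\xi)+\omega(\xi_j)|\le\tau/4$ for all $j$, then $\xi$ is good.*

*Proof.* If $\|\xi\|_\infty>1+\tau/2$, a coordinate of largest modulus gives $3\|\xi\|_\infty\le\|\xi\|_\infty+1+\tau/4$, which is impossible. Hence $\|\nabla p(\xi)-\nabla p(\bar\xi)\|_\infty\le\tau/2$.

If $\bar\xi_j>-1$, then $\omega(\xi_j)\ge-\tau/4$. So $\partial_jp(\xi)\le\tau/2$ and $\partial_jp(\bar\xi)\le\tau$. The other KKT condition is symmetric. ∎

We next build a one-sided power from the real root $u(s)$ of $u^3+u=s$. Geometrically spaced scales go back to Newman's rational approximation of $|t|$ [19]. The additional requirement here is that all copies of $u$ enter with the same sign. We use the following quadrature bound.

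**Fact 2** ([20, Theorem 5.1]). *Let $f$ be holomorphic in the strip $|\operatorname{Im}z|<a$ and tend to zero uniformly there as $|z|\to\infty$. If $\int_{\mathbb R}|f(x+ib)|\,dx\le I_0$ for all $|b|<a$, then for $M>0$,*
$$\Big|\frac1M\sum_{k\in\mathbb Z}f(k/M)-\int_{\mathbb R}f\Big|\le\frac{2I_0}{e^{2\pi aM}-1}.$$

The function $u$ is odd, increasing, $1$-Lipschitz, and strictly concave on $[0,\infty)$. We have $u(10)=2$ and $u'(10)=1/13$. Its finite branch points are $\pm2i/(3\sqrt3)$, so it extends holomorphically to
$$\Omega=\mathbb C\setminus\{ib:b\in\mathbb R,\ |b|\ge2/(3\sqrt3)\}.$$
The defining equation gives $|u(s)|\le\max(\sqrt2,|s|)$ on $\Omega$. Put
$$g_1(s)=2+s/13-u(10+s),\qquad g_2(s)=s-u(s).$$

**Lemma 3.** *There are computable constants $\theta,\gamma>0$ with the following property. For $g=g_1+\theta g_2$ and each integer $M\ge1$, the function*
$$K(t)=\frac1M\sum_{|k|\le M^2}e^{-3k/(2M)}\,g(e^{k/M}t)$$
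*satisfies $|K(t)-\gamma t_+^{3/2}|\le Ce^{-M/5}(1+t^2)$ for all real $t$.*

*Proof.* Since $10\tan(1/30)<2/(3\sqrt3)$, both $g_i$ are holomorphic near the closed double sector $|\arg(\pm s)|\le1/30$. They vanish to at least second order at $0$. On this sector, therefore,
$$|g_i(s)|\le C\min(|s|,|s|^2).\tag{3}$$

By concavity, both $g_i$ are positive on $(0,\infty)$. Since $g_2$ is odd, it is negative on $(-\infty,0)$. Integration by parts gives
$$\int_0^\infty g_1(-a)\,a^{-5/2}\,da=\frac23\int_0^\infty\Big(u'(10-a)-\frac1{13}\Big)a^{-3/2}\,da.$$
The last integrand is non-negative on $[0,20]$. Its integral over $[0,10]$ is at least
$$10^{-3/2}\Big(2-\frac{10}{13}\Big)=\frac{1.6}{13\sqrt{10}}.$$
Its integral over $[20,\infty)$ is at least $-\sqrt2/(13\sqrt{10})$. The total is therefore positive.

Hence there is a unique $\theta>0$ with $\int_0^\infty g(-a)a^{-5/2}da=0$. Put $\gamma=\int_0^\infty g(a)a^{-5/2}da>0$. By scaling,
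$$\int_{\mathbb R}e^{-3z/2}g(e^zt)\,dz=\gamma t_+^{3/2}\qquad(t\in\mathbb R).$$

By (3), Fact 2 applies to this integrand with strip half-width $1/30$ and $I_0=C|t|^{3/2}$. The quadrature error is at most $C|t|^{3/2}e^{-M/5}$. Also by (3), the terms with $|k|>M^2$ contribute at most $C(|t|+t^2)e^{-M/2}$. This proves the estimate.

The same quadrature bounds for $g_1$ and $g_2$ at $t=\pm1$ show that $\theta$ and $\gamma$ are computable. ∎

We use three model nonlinearities, applied to vectors coordinatewise:
$$\pi_1(t)=\operatorname{sgn}(t)(|t|-1)_+,\qquad \pi_2(t)=\operatorname{sgn}(t)(|t|-1)_+^2,\qquad \pi_3(t)=t^3.$$

**Lemma 4.** *Let $q\in\{1,2,3\}$. From $(p,\tau)$ one can construct a symmetric matrix $B$, a vector $b$ and a linear map $z\mapsto\xi$, all computable and of polynomial dimension, and a rational $\delta\in(0,1]$, such that*
$$\|\pi_q(z)+Bz+b\|_\infty\le\delta\quad\Longrightarrow\quad\xi\text{ is good}.$$
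*For $q=1$, the norm $\|B\|_\infty$ can be made smaller than any prescribed positive constant.*

*Proof.* For $t\ge1+\tau/2$ we have $t-1\ge\tau t/3$ and $t-1\ge\tau/2$. Thus
$$(t-1)^\mu\ge\tau^2t/6\qquad(1\le\mu\le2).\tag{4}$$
For $q=1,2$, it follows that $\Lambda\pi_q$ is a wall for every rational $\Lambda\ge18/\tau^2$. Take $\xi=z$, $B=Q/\Lambda$, $b=p_0/\Lambda$ and $\delta=\tau/(4\Lambda)$, and apply Lemma 2.

Now let $q=3$. Put $\nu=\tau/8$, choose $\Lambda\ge18/(\gamma\tau^2)$, and define
$$\omega(t)=\nu t^3+\Lambda\big(K(t-1)-K(-t-1)\big).$$
By Lemma 3, a choice $M=O(\log(\Lambda/\tau))$ ensures
$$\big|\omega(t)-\nu t^3-\Lambda\gamma\operatorname{sgn}(t)(|t|-1)_+^{3/2}\big|\le\nu\max(1,t^2).$$
So $|\omega|\le\tau/4$ on $[-1,1]$, and $\omega(t)\ge\Lambda\gamma(t-1)^{3/2}$ for $t\ge1$. By (4), $\omega$ is a wall.

Expand $K$, using $\theta>0$ and the oddness of $u$. This gives
$$\omega(t)=\nu t^3+a_0t-\sum_{i=1}^{8M^2+4}c_ia_i\,u(a_it+d_i),$$
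with computable coefficients and with $a_i,c_i>0$ for $i\ge1$. Introduce variables $U_{ji}$ and the polynomial
$$P(\xi,U)=p(\xi)+\sum_{j=1}^n\Big[\frac\nu4\xi_j^4+\frac{a_0}2\xi_j^2+\sum_{i\ge1}c_i\Big(\frac{U_{ji}^4}4+\frac{U_{ji}^2}2-(a_i\xi_j+d_i)U_{ji}\Big)\Big].$$

Suppose that $\|\nabla P\|_\infty\le\delta'$. Since $u$ is $1$-Lipschitz, the $U_{ji}$-derivative gives $|U_{ji}-u(a_i\xi_j+d_i)|\le\delta'/c_i$. The $\xi_j$-derivative then gives
$$|\partial_jp(\xi)+\omega(\xi_j)|\le\delta'\Big(1+\sum_{i\ge1}a_i\Big).$$
Choose $\delta'$ so that the right side is at most $\tau/4$. Then $\xi$ is good by Lemma 2.

Finally, let $z$ have coordinates $\nu^{1/4}\xi_j$ and $c_i^{1/4}U_{ji}$. In these coordinates, the gradient of $P$ has the form $\pi_3(z)+Bz+b$ with $B$ symmetric. It suffices to take $\delta\le\delta'/\max(1,\max_ic_i^{1/4})$. ∎

The last lemma finds one of the three models inside every non-convex regular loss.

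**Lemma 5.** *Let $v^*$ be regular and $\rho$ non-convex. There are $q\in\{1,2,3\}$ and positive constants $m,c,c_0,C,t_0,\eta_0$, with $c$ computable, for which the following holds. For each rational $\eta\in(0,\eta_0]$ there is a function*
$$\Pi(t)=\frac\kappa2t^2+\sum_{\beta\in\mathcal B}\big(\rho(\beta+t)+\rho(\beta-t)\big),$$
*where $\kappa\in[m,4m]$ is computable and $\mathcal B\subset[-C,C]$ consists of one or two computable numbers. The odd function $\tilde\pi(t)=\Pi'(\eta t)/(c\eta^q)$ satisfies*
$$|\tilde\pi(t)-\pi_q(t)|\le C\eta(1+|t|)^{q+1}\qquad(t\in\mathbb R),\tag{5}$$
$$\tilde\pi(t)\ge c_0\,t\,\min(t,1/\eta)^{q-1}\qquad(t\ge t_0).\tag{6}$$

*Proof.* Let $-m<0$ be the infimum of the one-sided derivatives of $\psi$. There are finitely many analytic pieces and $\psi'\to0$ at infinity, so the infimum is attained on a non-empty compact set. Let $r_0$ be its largest point, and put
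$$\chi(t)=\psi(r_0+t)-\psi(r_0)+mt.$$
Then $\chi$ is non-decreasing, $\chi(t)>0$ for $t>0$, and $\chi(t)/t\to m$ as $|t|\to\infty$.

Derivatives of any fixed order of an analytic piece are computable on bounded intervals by one-sided finite differences. If $r_0$ is a breakpoint, it is computable by assumption. Otherwise $\psi''(r_0)=0$, and $\psi''$ does not vanish identically near $r_0$, by maximality. Then $r_0$ is a simple zero of some derivative of $\psi$, and is computable by bisection. So $m$ and the derivatives used below are computable. The case that applies, and the fixed rational constants chosen in it, depend only on $v^*$ and are built into the reduction.

*Case 1: $\psi$ is not differentiable at $r_0$.* Replacing $r_0$ by $-r_0$ replaces $\chi(t)$ by $-\chi(-t)$. We may therefore assume $\chi'(0-)=0$ and $c:=\chi'(0+)>0$. Then $|\chi(t)-ct_+|\le Ct^2$ on $\mathbb R$, and $\chi(t)\ge c_1t$ for $t\ge0$, with some $c_1>0$.

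Take $q=1$, $\kappa=2m$ and $\mathcal B=\{r_0-\eta\}$. Then
$$\Pi'(t)=\chi(t-\eta)-\chi(-t-\eta),$$
which gives (5). For $t\ge2$ we have $\Pi'(\eta t)\ge\chi(\eta(t-1))\ge c_1\eta t/2$, which gives (6).

In the remaining cases $\chi'(0)=0$. Put $\bar\chi(t)=\chi(t)-\chi(-t)$. This function is odd, non-decreasing and positive for $t>0$, and $\bar\chi(t)/t\to2m$ at infinity. On some interval $[0,d]$ it agrees with an analytic function, which vanishes at $0$ to a finite order $k\ge2$. Hence, for some $c_1>0$,
$$\bar\chi(t)\ge c_1\min(t^k,t)\qquad(t\ge0).\tag{7}$$
For $\mathcal B=\{r_0-a,r_0+a\}$ we have
$$\Pi'(t)=\bar\chi(t+a)+\bar\chi(t-a)-(4m-\kappa)t.$$

*Case 2: $k=2$.* Put $c=\bar\chi''(0+)>0$, so that $|\bar\chi(t)-\frac c2t|t||\le C|t|^3$ on $\mathbb R$. Take $q=2$, $a=\eta$ and $\kappa=4m-2c\eta$. Then (5) follows from the identity
$$\tfrac12(t+1)|t+1|+\tfrac12(t-1)|t-1|-2t=\pi_2(t).$$
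For $t\ge1$, (7) gives $\Pi'(\eta t)\ge\eta^2t\,(c_1\min(t,1/\eta)-2c)$. This proves (6) for large $t_0$ and small $\eta_0$.

*Case 3: $k\ge3$.* Decrease $d$ so that $\bar\chi'''>0$ on $(0,d]$. Since $\bar\chi''(0+)=0$, the even function $\bar\chi'$ is strictly convex on $[-d,d]$. Fix a small rational $a\in(0,d/2]$, independent of $\eta$. Take $q=3$, $\kappa=4m-2\bar\chi'(a)$ and $c=\bar\chi'''(a)/3>0$.

Taylor expansion of $\bar\chi$ at $a$ gives $|\Pi'(t)-ct^3|\le Ct^4$ near $0$. The bound extends to $\mathbb R$ because $\Pi'$ grows at most linearly. This proves (5).

For $0<t\le d/2$, strict convexity gives
$$\Pi''(t)=\bar\chi'(a+t)+\bar\chi'(a-t)-2\bar\chi'(a)>0.$$
For $t\ge d/2$ we have $\Pi'(t)\ge\bar\chi(t)-2\bar\chi'(a)t$. If $a$ is small enough, then $\kappa\ge m$ and, by (7), this lower bound is at least a positive multiple of $t$. Altogether $\Pi'(t)\ge c_2\min(t^3,t)$ for $t\ge0$, with some $c_2>0$. This proves (6). ∎

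**Proof of Theorem 1.** Take $q$ from Lemma 5, and then $B,b,\delta$ from Lemma 4. Let $D$ be the dimension of $z$. If $q=1$, require $\|B\|_\infty\le\min(c_0/2,\,m/(4c))$. Choose $R\ge t_0$ with
$$c_0R^{q-1}\ge2\|B\|_\infty,\qquad c_0R^q>2(\|b\|_\infty+1).$$
Choose a rational $\eta\le\min(\eta_0,1/R)$ so small that the right side of (5) is at most $\delta/2$ on $[-R,R]$. With $\zeta=\sqrt\kappa\,\eta z$, define
$$H(\zeta)=\sum_{j=1}^D\Pi(\zeta_j/\sqrt\kappa)+c\eta^{q+1}\big(\tfrac12z^TBz+b^Tz\big).$$
This has the form in Lemma 1, with $E=c\eta^{q-1}B/\kappa$ and $h=c\eta^qb/\sqrt\kappa$. After decreasing $\eta$ if necessary, $\|E\|\le1/4$ and $\|h\|\le1$. Moreover,
$$\nabla H(\zeta)=\frac{c\eta^q}{\sqrt\kappa}\big(\tilde\pi(z)+Bz+b\big).$$

Suppose that $\|\tilde\pi(z)+Bz+b\|_\infty\le\delta/2$. If $Z=\|z\|_\infty>R$, then (6), applied at a coordinate of largest modulus, gives
$$c_0R^{q-1}Z\le\|B\|_\infty Z+\|b\|_\infty+1.$$
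This contradicts the choice of $R$. Hence $Z\le R$. Now (5) gives $\|\pi_q(z)+Bz+b\|_\infty\le\delta$, so the corresponding $\xi$ is good.

Lemma 1 therefore yields rational data, a rational $\varepsilon_0\in(0,1]$ and a computable affine map $w\mapsto\xi(w)$ such that
$$\|\nabla G(w)\|\le\varepsilon_0\quad\Longrightarrow\quad\xi(w)\text{ is good}.\tag{8}$$

Given such a $w$, approximate each coordinate of $\bar\xi(w)$ within $\tau$. Replace values at least $1-\tau$ by $1$, and values at most $-1+\tau$ by $-1$. The resulting rational point is within $2\tau$ of $\bar\xi(w)$ in each coordinate, and it keeps every coordinate of $\bar\xi(w)$ that equals $\pm1$. It is thus a $3\tau$-KKT point, which proves hardness.

Each coordinate contributes $2|\mathcal B|\le4$ samples, whose vectors $a_i$ in Lemma 1 are $\pm\kappa^{-1/2}$ times a coordinate vector. Before rounding, $X^TX=(2|\mathcal B|/\kappa)A^{-1}$, which has bounded norm and condition number at most $5/3$. The labels $y_i^0$ are also bounded. Sufficiently fine rounding gives the stated restrictions. ∎

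## Appendix B Proof of Theorem 3

Here $\rho(r)=1-e^{-r^2}$ and $\psi(r)=2re^{-r^2}$. We attach new variables to the instance of Theorem 1. Each lies in a wide well with an exponentially flat bottom, so an exponentially weak coupling moves it a visible distance. The following lemma constructs the well.

**Lemma 6.** *For an integer $M$, put $\kappa=6\sqrt\pi M$ and $\beta_k=u(k/M)$, and define the odd function*
$$\Phi(s)=\kappa s+\sum_{|k|\le M^2+M^4}\psi(s-\beta_k).$$
*For all sufficiently large $M$:*

1. *$|\Phi(s)|\le e^{-M}$ for $|s|\le M/2$;*
2. *$\Phi(s)\ge-e^{-M}$ for $s\ge0$;*
3. *$\Phi(s)\ge s$ for $s\ge M$.*

*Proof.* The sum contains exactly the nodes with $|\beta_k|\le M$. For $s\ge M$ all its terms are non-negative, which proves part 3.

The closed strip $|\operatorname{Im}z|\le1/3$ lies in $\Omega$. On it, $u'=1/(1+3u^2)$ is continuous and tends to zero at infinity, so it is bounded. Thus $|u(x+ib)-u(x)|\le C$ for $|b|\le1/3$. For real $s$ it follows that
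$$|\psi(s-u(x+ib))|\le Ce^{-(s-u(x))^2/2}.$$
The substitution $x=\beta+\beta^3$ shows that the integral of the right side over $x$ is at most $C(1+s^2)$. The same substitution gives
$$\int_{\mathbb R}\psi(s-u(x))\,dx=\int_{\mathbb R}\psi(s-\beta)(1+3\beta^2)\,d\beta=-6\sqrt\pi\,s.$$
By Fact 2, uniformly for $|s|\le M$,
$$\Phi(s)=-\sum_{|\beta_k|>M}\psi(s-\beta_k)+O(M^3e^{-2M}).\tag{9}$$

There are $O(Mj^2)$ nodes with $|\beta_k|\in[j,j+1]$. So the terms of (9) with $|s-\beta_k|\ge|\beta_k|/2$ have total modulus
$$O\Big(M\sum_{j\ge M}j^3e^{-j^2/4}\Big)=o(e^{-M}).$$
If $|s|\le M/2$, this covers all the terms and proves part 1. If $0\le s\le M$, it covers the terms with $\beta_k<-M$, while those with $\beta_k>M$ contribute non-negatively to (9). Together with part 3, this proves part 2. ∎

**Proof of Theorem 3.** Fix an integer $\Delta\ge1+\sqrt{\log(2/(1-2\alpha))}$.

(1) *The instance.* Let $G_0$, $\varepsilon_0$ and $\xi(\cdot)$ be as in (8). Let $Y$ be an integer upper bound on the norm of the label vector of $G_0$. Write
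$$t(w)=\nabla p(\xi(w))/\tau=Jw+t^0,$$
and choose an integer $\Lambda\ge\max(\|J\|,\|t^0\|,n)$. Put
$$\sigma=\frac{\varepsilon_0}{16\Lambda^2(1+Y)}.$$
Choose a polynomially bounded integer $M$ with $e^{-M}\le\sigma/2$, larger than a suitable constant depending on $\alpha$. Take $\kappa$, $\beta_k$ and $\Phi$ from Lemma 6.

For $\zeta\in\mathbb R^n$ put $s=\zeta/\sqrt\kappa$, and define
$$H(w,\zeta)=G_0(w)+\tfrac12\|\zeta\|^2+\sum_{j=1}^n\ \sum_{|\beta_k|\le M}\rho(\beta_k-s_j)+\frac\sigma2\|s-t(w)\|^2.$$
Up to a constant, this has the form in Lemma 1 in the variable $(w,\zeta)$, with $\|E\|\le4\sigma\Lambda^2\le1/4$ and $\|h\|\le2\sigma\Lambda^2\le1$. Apply that lemma with a rational $\varepsilon\le\sigma/(2\sqrt\kappa)$, and let $G$ be the resulting objective. Its feature vectors have bounded norm, its labels have modulus at most $M+C$, and $N\ge2M^4$. So the stated data bounds hold.

(2) *Its critical points.* Let $w^*$ be any critical point of $G$, and let $(w,\zeta)$ be its image under the affine map of Lemma 1. Write $t=t(w)$. Since $\|\nabla H(w,\zeta)\|\le\varepsilon$,
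$$|\Phi(s_j)+\sigma(s_j-t_j)|\le\sigma/2,\qquad \|\nabla G_0(w)\|\le\varepsilon+\sigma\Lambda\|s-t\|.\tag{10}$$
The first inequality and Lemma 6 give
$$s_j\ge0\Rightarrow t_j\ge s_j-1,\qquad s_j\le0\Rightarrow t_j\le s_j+1,\qquad |s_j|\le M/2\Rightarrow|t_j-s_j|\le1.\tag{11}$$
In particular $|s_j|\le|t_j|+1$, so
$$\|s-t\|\le2\|t\|+\sqrt n\le3\Lambda(1+\|w\|).$$
By (10), and by (2) applied to $G_0$,
$$\|\nabla G_0(w)\|\le\varepsilon+3\sigma\Lambda^2\big(1+Y+\|\nabla G_0(w)\|\big)\le\frac{\varepsilon_0}2+\frac12\|\nabla G_0(w)\|.$$
Hence $w$ is $\varepsilon_0$-critical for $G_0$, and $\xi=\xi(w)$ is good. Its projection $\bar\xi$ is a $\tau$-KKT point, and
$$|\partial_jp(\bar\xi)-\tau t_j|\le\tau/2.\tag{12}$$
Also $\sigma|t_j|\le\sigma\Lambda(2+Y)\le1$. Part 3 of Lemma 6 and (10) therefore imply $|s_j|<M$.

(3) *Estimating $s$.* We show that a solution of either task gives rationals $\hat s_j$ with $|\hat s_j-s_j|\le\Delta$, where $s$ belongs to the critical point being approximated.

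For the first task, apply the affine map of Lemma 1 to the given point and divide its $\zeta$-coordinates by $\sqrt\kappa$. Before rounding, the error is at most $\|A^{-1/2}\|/\sqrt\kappa<1/2$.

For the second task, Lemma 1 shows that the weight of sample $(j,k)$ at $w^*$ is within $\varepsilon\le M^{-1/2}$ of $e^{-(s_j-\beta_k)^2}$. The nodes run from $-M$ to $M$ with gaps at most $1/M$, so one of them is within $1/M$ of $s_j$. Choose $k$ maximizing $\hat v_{(j,k)}$. For $M$ large,
$$e^{-(s_j-\beta_k)^2}\ge e^{-1/M^2}-2\varepsilon-2\alpha\ge\frac{1-2\alpha}2.$$
Thus $|s_j-\beta_k|\le\Delta-1$, and a rational approximation of $\beta_k$ serves as $\hat s_j$.

(4) *Recovering a KKT point.* As usual for quadratic programs, knowledge of the active constraints reduces the problem to linear programming. For an unknown $\xi'\in[-1,1]^n$, impose
$$\begin{cases}\xi_j'=-1\ \text{ and }\ \partial_jp(\xi')\ge0,&\text{if }\hat s_j\ge\Delta+3,\\[2pt] \xi_j'=1\ \text{ and }\ \partial_jp(\xi')\le0,&\text{if }\hat s_j\le-\Delta-3,\\[2pt] |\partial_jp(\xi')|\le(2\Delta+5)\tau,&\text{otherwise.}\end{cases}$$
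These are linear constraints with rational coefficients. We check that $\bar\xi$ satisfies them.

In the first case $s_j\ge3$, so $t_j\ge2$ by (11). Then (12) gives $\partial_jp(\bar\xi)>\tau$, and the KKT condition forces $\bar\xi_j=-1$. The second case is symmetric. In the third case $|s_j|\le2\Delta+3\le M/2$, so (11) and (12) give the required bound.

The linear program is therefore feasible, and a solution can be found in polynomial time. Every solution is a $(2\Delta+5)\tau$-KKT point of $p$. By Fact 1, both tasks are CLS-hard. ∎

## References

[1] M. P. Kumar, B. Packer, D. Koller. Self-paced learning for latent variable models. NIPS, 2010.

[2] D. Meng, Q. Zhao, L. Jiang. What objective does self-paced learning indeed optimize? arXiv:1511.06049.

[3] Z. Ma, S. Liu, D. Meng. On convergence property of implicit self-paced objective. arXiv:1703.09923.

[4] Y. Fan, R. He, J. Liang, B.-G. Hu. Self-paced learning: an implicit regularization perspective. arXiv:1606.00128.

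[5] S. Liu, Z. Ma, D. Meng. Understanding self-paced learning under concave conjugacy theory. arXiv:1805.08096.

[6] K. Khamaru, M. J. Wainwright. Convergence guarantees for a class of non-convex and non-smooth optimization problems. arXiv:1804.09629.

[7] J. Geiping, M. Moeller. Composite optimization by nonconvex majorization-minimization. arXiv:1802.07072.

[8] C. Daskalakis, C. Papadimitriou. Continuous local search. SODA, 2011.

[9] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. arXiv:2011.01929.

[10] P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. SODA, 2017.

[11] Y. Babichenko, A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. STOC, 2021.

[12] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. STOC, 2024. arXiv:2311.13738.

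[13] The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880.

[14] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023. arXiv:2310.09157.

[15] A. A. Ahmadi, G. Hall. On approximate computation of critical points. arXiv:2601.21917.

[16] K. L. Clarkson, R. Wang, D. P. Woodruff. Dimensionality reduction for Tukey regression. ICML, 2019.

[17] K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. SIAM J. Comput., 39:2531–2597, 2010.

[18] M. Grötschel, L. Lovász, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

[19] D. J. Newman. Rational approximation to $|x|$. Michigan Math. J., 11:11–14, 1964.

[20] L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. SIAM Review, 56:385–458, 2014.
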